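# Sharp Entropy Thresholds for Over-Suppression under the Focal-Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

The focal-loss is meant to favor rare classes, but its minimizer can make the rarest ones rarer still. Shah, Cardone and Dytso identified this *over-suppression regime* and showed that, on a finite alphabet, a sufficiently large focus parameter $\gamma$ removes it. We determine how far this guarantee extends when only the Shannon entropy is bounded, by $h$ nats. If $\gamma$ may depend on the distribution, some positive $\gamma\le 4.15\,e^{2h}$ removes the regime. As $h\to\infty$, the worst-case requirement is $(1+o(1))\,e^{2h+4-e}/(2h)$, and a modified Zipf law gives the lower bound. A threshold depending only on $h$, beyond which the regime never occurs, exists if and only if $h\le e$. Every $\gamma>0$ over-suppresses some distribution of entropy below $3.42$. The weaker guarantee that the minimizer has at least the entropy of the data always has such a threshold, which is asymptotic to $e^h\log h$.

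## 1 Introduction

A loss function determines which distribution an ideal learner reports. Under the log-loss it reports the data distribution. The focal-loss of Lin et al. (2017) discounts confident predictions, and the learner then reports a distorted distribution.

**Definition 1 (Focal-Entropy; Shah et al., 2026).** For $\gamma>0$, let $\mathsf L_\gamma(q)=(1-q)^\gamma\log(1/q)$. For distributions $P=(p_i)$ and $Q=(q_i)$ on a countable set, the focal-entropy is $H_\gamma(P,Q)=\sum_i p_i\mathsf L_\gamma(q_i)$. Its minimizer over $Q$ is denoted by $P^\star_\gamma$.

We use the following facts from Shah et al. (2026, Propositions 1–3 and Theorem 1).

- We have $\mathsf L_\gamma''>0$, and $\mathsf L'_\gamma$ maps $(0,1)$ onto $(-\infty,0)$.
- The function
$$\phi_\gamma(q)=-q\,\mathsf L_\gamma'(q)=(1-q)^\gamma+\gamma q(1-q)^{\gamma-1}\log(1/q)$$
strictly increases from $\phi_\gamma(0^+)=1$ and then strictly decreases to $\phi_\gamma(1)=0$. It is at most $1+\gamma$.
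- For $x>0$, let $g_\gamma(x)=(\mathsf L_\gamma')^{-1}(-1/x)$, the unique solution $q\in(0,1)$ of $q=x\phi_\gamma(q)$. It is strictly increasing in $x$, and for a unique normalizer $\alpha^\star_\gamma>0$,
$$P^\star_\gamma(i)=g_\gamma(p_i/\alpha^\star_\gamma). \tag{1}$$

By (1), $P^\star_\gamma(i)/p_i\to1/\alpha^\star_\gamma$ as $p_i\to0$. One number therefore describes the treatment of all sufficiently rare symbols.

**Definition 2 (Tail Gain).** The *tail gain* is $1/\alpha_\gamma^\star$. The *over-suppression regime* is present when $\alpha_\gamma^\star>1$.

The latter condition is $p_{\gamma,a}>0$ in the notation of Shah et al. (2026). When the support is infinite, it implies that all but finitely many symbols lose probability. In particular, $P$ then fails to majorize $P^\star_\gamma$.

This paper asks how large $\gamma$ must be to remove the regime, or to reach a prescribed tail gain, when the alphabet is unrestricted.

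### 1.1 Notation

Data distributions have finite entropy and at least two symbols in their support $\mathcal S$. Logarithms are natural. We write $H(P)$ for the Shannon entropy, $H_{\rm b}$ for the binary entropy function, $\mathsf C$ for Euler's constant, and $v^+=\max\{v,0\}$. For $B>0$, let $F_B(\gamma)=\sum_i g_\gamma(Bp_i)$. By (1),
$$\alpha_\gamma^\star>1/B\iff F_B(\gamma)>1. \tag{2}$$

### 1.2 Literature Review

Mukhoti et al. (2020) related the focal-loss to entropy regularization and observed that it produces predictions of higher entropy. Charoenphakdee et al. (2021) studied $\phi_\gamma$ and inverted the map $P\mapsto P_\gamma^\star$ on finite alphabets. They also showed that the largest probability can move in either direction. Komisarenko and Kull (2024) compared the inverse map with temperature scaling. Dytso and Cardone (2025) gave alphabet-free bounds on the value of the loss in source coding. Those bounds do not describe the minimizer.

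The closest work is Shah et al. (2026). They exclude over-suppression when $-p_{\max}\mathsf L_\gamma'(1/|\mathcal S|)<1$ (their Proposition 13). They also show that no symbol is over-suppressed when $\gamma$ exceeds a quantity asymptotic to $1/p_{\min}$ (their Proposition 14). Under either condition they deduce $H(P_\gamma^\star)\ge H(P)$ (their Corollary 3). Neither condition applies to infinite supports, and both can demand arbitrarily large $\gamma$ at bounded entropy. We know of no earlier thresholds for these properties in terms of entropy.

### 1.3 Paper Outline and Contributions

Section 2 studies $g_\gamma$ as a function of $\gamma$. Its main tool is an area formula that connects the focus parameter to the entropy.

Sections 3 and 4 find the worst-case thresholds over $\{P:H(P)\le h\}$ for three guarantees. Asymptotics in the table are as $h\to\infty$.

| Guarantee | Threshold $\Gamma$ | Result |
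|---|---|---|
| No over-suppression at some $\gamma\in(0,\Gamma]$ | $\sim e^{2h+4-e}/(2h)$ | Theorem 1 |
| No over-suppression at every $\gamma\ge\Gamma$ | finite if and only if $h\le e$ | Theorem 2 |
| $H(P^\star_\gamma)\ge H(P)$ at every $\gamma\ge\Gamma$ | $\sim e^h\log h$ | Theorem 3 |

Theorem 1 also gives the threshold for every fixed tail gain $B\ge1$. All results concern the exact minimizer. Section 5 concludes, and the appendix contains the remaining proofs.

## 2 Inverse Derivative: Analytical Properties

For $q=g_\gamma(x)$, we use throughout the variables
$$v=\log\frac1x,\qquad s=s(q)=\log\frac1{1-q},\qquad t=\gamma s,\qquad \ell=\ell(q)=\frac{q\log(1/q)}{(1-q)s}.$$
The equation $q=x\phi_\gamma(q)$ and the bounds $q\le s\le q/(1-q)$ give
$$q=xe^{-t}(1+t\ell),\qquad \log\frac1q\le\ell\le\frac{\log(1/q)}{1-q}\le\log\frac1q+1 . \tag{3}$$
In particular, $\ell\le v+t+1$. We first collect pointwise bounds (proof in Appendix A.1).

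**Proposition 1.** *The following properties hold.*

1. *$g_\gamma(x)\le x(2+v^+)$. If $\gamma\ge1$, then also $g_\gamma(x)\le x(2+\log\gamma)$.*
2. *For each $D>0$ there is $x_0>0$ such that $g_\gamma(x)\le x(v-D)/e$ for all $x\le x_0$ and all $\gamma>0$.*
3. *If $K\ge2$ and $K-1\le\gamma\le K$, then $\phi_\gamma(1/K)\ge(\log K)/e$.*
4. *If $x\le1/16$ and $\gamma x\le1$, then $g_\gamma(x)>x$.*
5. *If $\gamma>1$ and $x'\ge x$, then $g_\gamma(x')\le g_\gamma(x)+\frac{\log(x'/x)}{\gamma-1}$. For fixed $B$, we have $g_\gamma(B)=O(\gamma^{-1}\log\gamma)$ as $\gamma\to\infty$.*

For $U>0$, let $\Theta_U:\mathbb R\to(0,\infty)$ be the inverse of the increasing concave function $t\mapsto t+\log\frac{Ut}{1+Ut}$. Then $\Theta_U$ is increasing and convex, and $\Theta_U(z)\ge z$. The next result (proof in Appendix A.2) describes $g_\gamma$ for large $\gamma$. It is a smoothed form of the logarithmic allocation familiar from reverse water-filling.

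**Proposition 2.** *Fix $B,R>0$ and $\delta\in(0,1)$. For all sufficiently large $U$, all $x\in(0,B]$, and all $\gamma$ with $|\log\gamma-U|\le R$,*
$$(1-\delta)\,\Theta_U\big(\log(\gamma xU)-\delta\big)\le\gamma g_\gamma(x)\le\Theta_U\big(\log(\gamma xU)+\delta\big).$$

Finally, we integrate over the focus parameter (proof in Appendix A.3). Let $E_1(y)=\int_y^\infty e^{-z}\frac{dz}z$ and $\operatorname{Ein}(y)=\int_0^y(1-e^{-z})\frac{dz}{z}$. Recall that $E_1(y)=\log(1/y)-\mathsf C+o(1)$ as $y\to0$.

**Proposition 3.** *Let $a,x>0$, and let $s_a,t_a$ be the values of $s,t$ at $\gamma=a$. Then $t$ is strictly increasing in $\gamma$, and*
$$\int_a^\infty g_\gamma(x)\frac{d\gamma}\gamma=\operatorname{Ein}(s_a)+xE_1(t_a)+x\int_{t_a}^\infty e^{-t}\ell\,dt. \tag{4}$$
*Moreover, for fixed $u_0\ge1$ and $x\to0$,*
$$\frac1x\int_{u_0}^\infty g_{e^u}(x)\,du=2v-\log v+2-u_0+o(1), \tag{5}$$
$$\frac1x\int_{u_0}^\infty g_{e^u}(x)\,\frac{du}u=\log v+1-\log u_0+o(1). \tag{6}$$
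*The left-hand sides of (5) and (6) are continuous in $x>0$.*

## 3 Over-Suppression: Sharp Thresholds

### 3.1 Focus Parameter Tuned to the Distribution

For $B\ge1$, define
$$\gamma_B(P)=\inf\{\gamma>0:\alpha^\star_\gamma\le1/B\},\qquad \Gamma_B(h)=\sup_{H(P)\le h}\gamma_B(P).$$
Thus $\Gamma_B(h)$ is the focus parameter needed in the worst case to reach tail gain $B$, given full knowledge of $P$.

**Theorem 1.**

1. *For every $P$, there is $\gamma\in(0,\,4.15\,e^{2H(P)}]$ with $\alpha^\star_\gamma\le1$.*
2. *For fixed $B\ge1$, the quantity $\Gamma_B(h)$ is finite, and as $h\to\infty$,*
$$\Gamma_B(h)=(1+o(1))\,\frac{e^{4-e}}{2Bh}\,\exp\Big(2B\big(h-H_{\rm b}(1/B)\big)\Big). \tag{7}$$
*The same formula holds if only distributions of infinite support are allowed.*

Up to a factor of order $h$, removing over-suppression thus requires the square of the perplexity $e^h$ in the worst case. Doubling the rarest probabilities requires its fourth power.

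The lower bound comes from the following construction.

**Proposition 4.** *Fix $\varepsilon\in(0,1/10)$ and write $\Lambda=\log n$. For all large integers $n$, there is a distribution $P_n$ of infinite support such that $\alpha_\gamma^\star>1$ for every $\gamma\in(0,en]$, and*
$$2H(P_n)=\Lambda+\log\Lambda+e-3+6\varepsilon+o(1). \tag{8}$$

*Proof.* Let $k=\log\Lambda+1-\mathsf C-4\varepsilon$. Take $P_n$ proportional to the following weights $w$:

- **Zipf part:** $1/i$ for $1\le i\le n$.
- **Head:** $\lfloor k\rfloor$ weights equal to $1$, and one equal to $k-\lfloor k\rfloor$ if this is nonzero.
- **Plateau:** $\lceil(e-2)n\rceil$ weights equal to $1/n$.
- **Bump:** $\lceil\varepsilon^2n\rceil$ weights equal to $2/(\varepsilon n)$.
- **Tail:** $2^{-j}/n$ for $j\ge1$.

The total weight is $Z=\Lambda+\log\Lambda+e-1-2\varepsilon+o(1)$, and
$$\sum w\log(1/w)=\Lambda^2/2+(e-2+2\varepsilon)\Lambda+O(1).$$
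Substituting into $H(P_n)=\log Z+Z^{-1}\sum w\log(1/w)$ gives (8).

Put $c=1/Z$ and $g=g_\gamma$. By (2), it remains to show that $F_1(\gamma)>1$. We consider three cases.

**Case 1: $0<\gamma\le Z$.** Every probability $p$ is at most $c\le1/16$ and satisfies $\gamma p\le1$. Proposition 1(4) gives $g(p)>p$, so $F_1(\gamma)>1$.

**Case 2: $Z\le\gamma\le\varepsilon n$.** We bound $F_1(\gamma)-1=\sum(g(p)-p)$ one group at a time. Let $q_M=g(c/M)$. Substituting $y=-c\,\mathsf L'_\gamma(q)$ and integrating by parts gives, as $M\to\infty$,
$$\int_0^Mg(c/y)\,dy=Mq_M+c\,\mathsf L_\gamma(q_M)=c\,(1+\log Z+\log M)+o(1).$$
The main term does not depend on $\gamma$. This is why a single Zipf law works over the whole range. Since $g(c/y)$ decreases in $y$, we obtain
$$\sum_{i\ge1}\Big(g(c/i)-\frac ci\Big)\ge c\,(1+\log Z-\mathsf C)-\int_0^1g(c/y)\,dy. \tag{9}$$
Proposition 1(4) gives $g(c)\ge g(1/\gamma)>1/\gamma$. By Proposition 1(5), the last integral is therefore at most $g(c)+1/(\gamma-1)\le3g(c)$.

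We next remove the terms with $i>n$ from (9). For $x=c/i$ and $q=g(x)$, Proposition 1(4) gives $q>x$. Hence
$$q-x\le\gamma xq\log(1/q)\le\gamma xq\log(1/x).$$
Here $\gamma x\log(1/x)\le\varepsilon c\log(Zn)\le1/2$, so $q\le2x$ and $q-x\le2\gamma x^2\log(1/x)$. The removed terms total at most
$$2\gamma c^2\int_n^\infty\frac{\log(Zy)}{y^2}\,dy=2\gamma c^2\,\frac{1+\log(Zn)}n\le3\varepsilon c.$$

The head contributes at least $3g(c)-kc$, because $k\ge3$ for large $n$. The plateau, bump and tail contribute nonnegative amounts by Proposition 1(4). Since $Z\ge\Lambda$, we conclude that
$$F_1(\gamma)-1\ge c\,(1+\log Z-\mathsf C-k-3\varepsilon)\ge\varepsilon c>0 .$$

**Case 3: $\varepsilon n\le\gamma\le en$.** Fix $\delta\in(0,1)$ and apply Proposition 2 with $U=\Lambda$. Since $c\Lambda\to1$, every weight satisfies
$$\gamma g(cw)\ge(1-\delta)\big(\log(\gamma w)-2\delta\big).$$
Let $r=\gamma/n$. If $r\le1$, Stirling's formula shows that the first $\lfloor\gamma\rfloor$ Zipf weights have $\sum\log(\gamma w)\ge\gamma-O(\log n)$. If $1\le r\le e$, the Zipf part and the plateau together have
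$$\sum\log(\gamma w)\ge n\big(1+(e-1)\log r\big)-O(\log n)\ge\gamma-O(\log n),$$
because $\log r\ge(r-1)/(e-1)$ on $[1,e]$.

In both situations the bump adds at least $\varepsilon^2n\log2$, and at most $2n$ weights have been used. If $\delta$ is small enough in terms of $\varepsilon$, then for large $n$,
$$F_1(\gamma)\ge(1-\delta)\Big(1+\frac{\varepsilon^2\log2-4\delta-o(1)}{e}\Big)>1. \qquad\blacksquare$$

The next proposition (proof in Appendix B.2) shows that no distribution does asymptotically better.

**Proposition 5.** *Fix $B\ge1$. Consider a sequence of pairs $(P,U)$ with $U\to\infty$, such that $F_B(\gamma)\ge1$ for all $\gamma\in(0,e^U]$. Then*
$$2B\big(H(P)-H_{\rm b}(1/B)\big)\ge U+\log U+e-4-o(1).$$

*Proof of Theorem 1.* Part 1 is proved in Appendix B.1. For Part 2, finiteness follows from Proposition 5, which forbids $U\to\infty$ at bounded entropy. Write $T=2B(h-H_{\rm b}(1/B))$.

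For the lower bound, let $n$ be the largest integer with $\Lambda+\log\Lambda+e-3+7\varepsilon\le T$. Scale $P_n$ by $1/B$ and, if $B>1$, add a symbol of probability $1-1/B$. For large $h$, the resulting distribution has entropy $H_{\rm b}(1/B)+H(P_n)/B\le h$. Its function $F_B$ is at least the function $F_1$ of $P_n$. By (2),
$$\Gamma_B(h)\ge en=(1+o(1))\,\frac{e^{T+4-e-7\varepsilon}}{2Bh}.$$
Now let $\varepsilon\to0$.

For the upper bound, let $e^U=(1-1/h)\Gamma_B(h)$, and choose $P$ with $H(P)\le h$ and $\gamma_B(P)>e^U$. Proposition 5 gives $Ue^U\le(1+o(1))e^{T+4-e}$. The lower bound gives $U\ge(2B-o(1))h$, and (7) follows. $\blacksquare$

**Remark 1.** The exponent $2$ comes from (5). A symbol of small probability $p$ contributes about $2p\log(1/p)$ to the area under $u\mapsto F_1(e^u)$, while over-suppression requires this curve to stay above $1$.

### 3.2 Focus Parameter Chosen in Advance

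On a finite alphabet of given size, one large $\gamma$ works for every distribution. Under an entropy bound, the corresponding statement has a critical point.

**Theorem 2.**

1. *For every $P$, we have $\alpha^\star_\gamma\to0$ as $\gamma\to\infty$.*
2. *For every $h>0$,*
$$\lim_{\gamma\to\infty}\ \sup_{H(P)\le h}\alpha_\gamma^\star=\frac he ,$$
*and the supremum is at most $h/e$ for all large $\gamma$. The limit is unchanged if only infinite supports are allowed.*
3. *For every $\gamma>0$, some $P$ of infinite support has $H(P)<3.42$ and $\alpha_\gamma^\star>1$.*

*Proof.* For every $B>0$, Proposition 1(1), Proposition 1(5) and dominated convergence give $F_B(\gamma)\to0$. Part 1 follows from (2).

For the upper bound in Part 2, take $B=e/h$. By Proposition 1(2) with $D=1+|\log B|$, there is $p_0>0$, depending only on $h$, such that
$$g_\gamma(Bp)\le\frac ph\Big(\log\frac1p-1\Big)\qquad\text{for all }p\le p_0 .$$
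Let $\mu$ be the total probability of the symbols with $p_i\le p_0$. Using also Proposition 1(1), their contribution to $F_B(\gamma)$ for $\gamma\ge1$ is at most
$$\min\Big\{1-\frac\mu h,\ B\mu(2+\log\gamma)\Big\}\le1-\frac1{2e(2+\log\gamma)}.$$
The inequality follows by checking whether the second entry exceeds $1/2$. There are at most $1/p_0$ other symbols, and they contribute $O(\gamma^{-1}\log\gamma)$. Thus $F_B(\gamma)<1$ for all large $\gamma$, uniformly in $P$.

For the lower bound, fix $B>0$. Let $K=\lceil\gamma\rceil\ge2$ and suppose that $\mu=e/(B\log K)<1$. Give probability $\mu/K$ to each of $K$ symbols. Proposition 1(3) yields
$$\frac{B\mu}K\ge\frac{1/K}{\phi_\gamma(1/K)},\qquad\text{and hence}\qquad g_\gamma(B\mu/K)\ge\frac1K .$$
So $F_B(\gamma)>1$, however the remaining mass is distributed. Put almost all of it on one symbol and the rest on a geometric tail. The entropy can then be made arbitrarily close to $e/B+H_{\rm b}(\mu)$. For $B>e/h$ and large $\gamma$ this is less than $h$, which proves Part 2.

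For $\gamma>15$, the same example with $B=1$ proves Part 3, since $\log16>e$ and $e+\log2<3.42$. For $\gamma\le15$, take the uniform distribution on $16$ symbols and split one symbol into masses $2^{-j}/16$, $j\ge1$. The entropy is below $3$, and Proposition 1(4) gives $F_1(\gamma)>1$. $\blacksquare$

Combining Theorem 2(2) with Theorem 1(1) gives the following consequence.

**Corollary 1.** *There is a finite $\bar\gamma$ such that $\alpha^\star_\gamma\le1$ for all $\gamma\ge\bar\gamma$ and all $P$ with $H(P)\le h$ if and only if $h\le e$. If $h>e$, then for every $M$ some $P$ of infinite support and entropy at most $h$ is free of over-suppression at a positive $\gamma\le4.15\,e^{2h}$, but is over-suppressed at some $\gamma>M$.*

Increasing the focus parameter can therefore create over-suppression where there was none.

## 4 Entropy of the Optimizer

Shah et al. (2026) derive entropy increase from the absence of over-suppression. We show that, in the worst case, it requires a much smaller $\gamma$.

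Let $\tau_\gamma$ be the unique root of $\phi_\gamma=1$ in $(0,1)$. For real $N>1$, the inequality $\phi_\gamma(1/N)>1$ reads $(e^t-1)/t<\ell(1/N)$, where $t=\gamma s(1/N)$. It therefore holds exactly when $0<\gamma<\sigma(N)$, for some $\sigma(N)\ge0$. As $N\to\infty$, we have $\ell(1/N)\sim\log N$ and $s(1/N)\sim1/N$, so $\sigma(N)\sim N\log\log N$.

**Theorem 3.** *For every $P$ and every $\gamma>0$,*
$$H(P_\gamma^\star)\ge\min\{H(P),\ \log(1/\tau_\gamma)\}. \tag{10}$$
*In particular, $H(P_\gamma^\star)\ge H(P)$ whenever $H(P)\le h$ and $\gamma\ge\sigma(e^h)$. Conversely, if $N$ is an integer with $3\le N<e^h$ and $0<\gamma<\sigma(N)$, then some $P$ satisfies $H(P^\star_\gamma)<H(P)\le h$. The optimal threshold is therefore $(1+o(1))\,e^h\log h$ as $h\to\infty$.*

*Proof.* Write $Q=P_\gamma^\star$. Suppose that $H(Q)<\log(1/\tau_\gamma)$, and let $r=e^{-H(Q)}\in(\tau_\gamma,1)$. By unimodality, $\phi_\gamma(q)\ge\phi_\gamma(r)$ for $q\le r$, and the reverse holds for $q\ge r$. Since $p_i=\alpha^\star_\gamma q_i/\phi_\gamma(q_i)$, every symbol satisfies
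$$p_i\log\frac r{q_i}\le\frac{\alpha_\gamma^\star}{\phi_\gamma(r)}\,q_i\log\frac r{q_i}.$$
The right-hand sides sum to zero. Gibbs' inequality then gives $H(P)\le\sum_ip_i\log(1/q_i)\le H(Q)$, which proves (10). If $\gamma\ge\sigma(e^h)$, then $\phi_\gamma(e^{-h})\le1$, so $\log(1/\tau_\gamma)\ge h$.

For the converse, let $Q_\delta$ have $N$ entries equal to $(1-\delta)/N$ and one entry equal to $\delta$. Define $P$ by $p_i\propto q_i/\phi_\gamma(q_i)$, so that $P_\gamma^\star=Q_\delta$ by (1). Then $P=Q_{\delta'}$, where $\delta'/\delta\to\phi_\gamma(1/N)>1$ as $\delta\to0$. The function $H(Q_\delta)=H_{\rm b}(\delta)+(1-\delta)\log N$ is strictly increasing near zero and tends to $\log N<h$. Every sufficiently small $\delta$ gives the required example. Taking $N=\lceil e^h\rceil-1$ yields the asymptotic statement. $\blacksquare$

**Remark 2.** The level $\tau_\gamma$ is due to Charoenphakdee et al. (2021, Theorem 8), who used it to compare the largest entries of $P$ and $P_\gamma^\star$. Inequality (10) is a Shannon-entropy counterpart of that comparison.

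## 5 Conclusion

Under an entropy bound $h$, the guarantees available on finite alphabets have different thresholds. Entropy increase is assured from $\gamma\sim e^h\log h$ onward. The first focus parameter without over-suppression can be as large as about $1.80\,e^{2h}/h$. When $h>e$, over-suppression can occur at arbitrarily large $\gamma$.

One constant remains undetermined. By Theorem 2, the supremum of those $h$ for which a single positive $\gamma$ avoids over-suppression on all of $\{H(P)\le h\}$ lies between $e$ and $3.42$.

## A Proofs for Section 2

### A.1 Proof of Proposition 1

Write $\phi=\phi_\gamma(q)=q/x$. Since $te^{-t}\le1/e$, (3) gives
$$e\phi\le e+1+\log(1/q)=e+1+v-\log\phi. \tag{11}$$

*Property 1.* If $\phi>1$, then (11) gives $\phi\le2+v^+$. Now let $\gamma\ge1$. If $q\ge\gamma^{-2}$, then (11) gives $\phi\le2+\log\gamma$. Otherwise, $\phi\le1+\gamma q\log(1/q)\le1+\gamma\sqrt q\le2$.

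*Property 2.* If $\phi\ge e^{D+4}$, then (11) gives $e\phi\le v-D$. Otherwise $e\phi<e^{D+5}$, which is at most $v-D$ for small $x$.

*Property 3.* We have $(1-1/K)^{\gamma-1}\ge(1-1/K)^{K-1}\ge1/e$. Using $\log K\le K-1$,
$$\phi_\gamma(1/K)\ge e^{-1}(1-1/K)(1+\log K)\ge e^{-1}\log K .$$

*Property 4.* The function $\gamma\mapsto\log\phi_\gamma(x)$ is concave and vanishes at $0$. By Property 3 it is positive at $\gamma=1/x$, since $\log16>e$. Thus $\phi_\gamma(x)>1$ for $0<\gamma\le1/x$. This is equivalent to $g_\gamma(x)>x$.

*Property 5.* We have $1/x=(1-q)^{\gamma-1}\big(\gamma\log(1/q)+1/q-1\big)$, and the second factor decreases in $q$. With $q'=g_\gamma(x')$,
$$\frac x{x'}\le\Big(\frac{1-q'}{1-q}\Big)^{\gamma-1}\le e^{-(\gamma-1)(q'-q)} .$$
For the last claim, take $x=1/\gamma$ and $x'=B$, and use Property 1. $\blacksquare$

### A.2 Proof of Proposition 2

All estimates are uniform in $x$ and $\gamma$. Proposition 1(5) gives $q=O(U/\gamma)=o(1)$. Hence $\gamma q\le t=(1+o(1))\gamma q=O(U)$, and (3) gives $\ell=U-\log t+O(1)$. Treating $t\le1/U$ and $t>1/U$ separately, we find
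$$\frac{1+t\ell}{1+tU}-1=O\Big(\frac{t(1+|\log t|)}{1+tU}\Big)=O\Big(\frac{\log U}U\Big).$$
Taking logarithms in (3) now yields $\log(\gamma xU)=t+\log\frac{Ut}{1+Ut}+o(1)$. Thus $t=\Theta_U(\log(\gamma xU)+o(1))$. The claim follows from $(1-\delta)t\le\gamma q\le t$. $\blacksquare$

### A.3 Proof of Proposition 3

The function $\ell$ is strictly decreasing, because
$$q(1-q)\frac{\ell'(q)}{\ell(q)}=1-\frac{1-q}{\log(1/q)}-\frac q{s}<1-q-(1-q)=0 .$$
For fixed $x$, equation (3) therefore determines $q$, and hence $\gamma=t/s$, from $t$. So $\gamma\mapsto t$ is injective. It is smooth by the implicit function theorem. It tends to infinity because $te^t\ge\gamma x$, and it is therefore strictly increasing. Also, $s\to0$ as $\gamma\to\infty$. Integrating
$$q\,\frac{d\gamma}\gamma=q\,\frac{dt}t-q\,\frac{ds}s=xe^{-t}\Big(\frac1t+\ell\Big)dt-(1-e^{-s})\frac{ds}s$$
proves (4). The continuity claims follow from Proposition 1(5) and dominated convergence.

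For (5), take $a=e^{u_0}$. As $x\to0$, we have $s_a\sim x$ and $t_a\sim ax$. The first two terms of (4), divided by $x$, sum to $1+v-u_0-\mathsf C+o(1)$.

For the third term, $q\le x(2+v)\to0$ uniformly in $t$. Hence $\ell=\log(1/q)+o(1)$ uniformly, and $v-\log(2+v)\le\ell\le v+t+1$. By (3), for each fixed $t>0$,
$$\ell-v+\log v=t-\log\frac{1+t\ell}v+o(1)\longrightarrow t-\log t .$$
For large $v$ we have $t/2\le(1+t\ell)/v\le(1+t)^2$, so dominated convergence applies. Since $\int_0^\infty e^{-t}(t-\log t)\,dt=1+\mathsf C$ and $vt_a\to0$,
$$\int_{t_a}^\infty e^{-t}\ell\,dt=v-\log v+1+\mathsf C+o(1).$$
This proves (5).

For (6), write $\phi=g_{e^u}(x)/x$ and split the range of $u$ into three parts.

- For $u\le v-4\log v$, we have $t=O(v^{-3})$ and $\ell=O(v)$, so $\phi=1+O(v^{-2})$. This part contributes $v+O(\log v)$ to (5) and $\log v-\log u_0+o(1)$ to (6).
- For $u\ge v+4\log v$, Proposition 1(5) gives $\phi=O(ue^{v-u})$. This part contributes $o(1)$ to both integrals.
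- By (5), the remaining window has $\int\phi\,du=v+O(\log v)$. Since $u\sim v$ there, it contributes $1+o(1)$ to (6). $\blacksquare$

## B Proofs for Section 3

### B.1 Proof of Theorem 1, Part 1

If $\gamma_1(P)=0$, there is nothing to prove. Otherwise, let $0<a<\Gamma<\gamma_1(P)$, so that $F_1>1$ on $(0,\Gamma]$. By (4),
$$\int_\Gamma^\infty g_\gamma(x)\frac{d\gamma}\gamma\ge\operatorname{Ein}(s_\Gamma)\ge1-e^{-s_\Gamma}=g_\Gamma(x).$$
Summing over symbols and adding the integral over $[a,\Gamma]$ gives
$$\log\frac\Gamma a+1\le\sum_i\int_a^\infty g_\gamma(p_i)\frac{d\gamma}\gamma. \tag{12}$$

Let $a\to0$. For $x\le p_{\max}<1$ and $q=g_a(x)$, we have $(1-q)^a\le q/x\le1+a$. Thus $q/x\to1$ and $s_a/s(x)\to1$, uniformly in $x$. Using $\ell\le v+t+1$ in (4), we get, with a uniform error term,
$$\int_a^\infty g_\gamma(x)\frac{d\gamma}\gamma\le\operatorname{Ein}(s(x))-x\log s(x)+x\Big(\log\frac1a-\mathsf C+v+2+o(1)\Big).$$
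The function $\operatorname{Ein}(s(x))-x\log s(x)$ vanishes at $0^+$ and has derivative $-\log s(x)\le\log(1/x)$. It is therefore at most $x(v+1)$. Substituting into (12) yields $\log\Gamma\le2H(P)+2-\mathsf C$. Finally, $e^{2-\mathsf C}<4.15$. $\blacksquare$

### B.2 Proof of Proposition 5

Arrange $x_i=Bp_i$ in non-increasing order, padding with zeros if necessary. Let $v_i=\log(1/x_i)$ and $S=\sum_ix_iv_i$, where zero entries are omitted from all sums. With $0\log0=0$,
$$B\big(H(P)-H_{\rm b}(1/B)\big)=S+(B-1)\log(B-1).$$
We must therefore show that
$$A:=\liminf\,(2S-U-\log U)\ge e-4-2(B-1)\log(B-1). \tag{13}$$

Assume that $A<\infty$. Pass to a subsequence that attains the liminf and along which $x_i\to y_i$ for every $i$. Along it, $\sum_ix_iv_i^+\le BH(P)=O(U)$. Let $m=B-\sum_iy_i$ be the mass that escapes to vanishing probabilities. Since $x_i\le B/i$, every continuous $f$ on $[0,B]$ satisfies
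$$\sum_ix_if(x_i)\longrightarrow mf(0)+\sum_iy_if(y_i). \tag{14}$$

**Step 1: $m\ge1$.** With $u_0=1$, the left-hand side of (6) is at most $\log(1+v^+)+O(1)$ on $(0,B]$. Also, $\log(1+v^+)\le\log U+(1+v^+)/U$. Thus, for fixed $\delta>0$,
$$\log U\le\int_1^UF_B(e^u)\frac{du}u\le(\log U)\sum_{x_i\le\delta}x_i+O_\delta(1).$$
Apply (14) to a continuous $f$ with values in $[0,1]$ that equals $1$ on $[0,\delta]$ and vanishes above $2\delta$. This gives $m+\sum_{y_i\le2\delta}y_i\ge1$. Now let $\delta\to0$.

**Step 2: the endpoint.** We claim that
$$\int_{U-1}^\infty F_B(e^u)\,du\ge e-o(1). \tag{15}$$
Fix $\eta\in(0,1)$ and put $\delta=\eta/4$. The probability density proportional to $e^{-z}$ on $[\eta-1,R]$ has mean tending to $\eta$ as $R\to\infty$. Take $R$ large enough that this mean is at least $2\delta$, and put $M=e^{1-\eta}-e^{-R}$.

For $x\in(0,B]$, write $b=\log(e^UxU)$. Proposition 2 and Jensen's inequality give
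$$\begin{aligned}
\int_{\eta-1}^Rg_{e^{U+z}}(x)\,dz&\ge(1-\delta)e^{-U}\int_{\eta-1}^Re^{-z}\,\Theta_U(b+z-\delta)\,dz\\
&\ge(1-\delta)Me^{-U}\Theta_U(b+\delta)\\
&\ge(1-\delta)M\,g_{e^U}(x).
\end{aligned}$$
Sum over $x=x_i$ and use $F_B(e^U)\ge1$. Since $(1-\delta)M$ can be made arbitrarily close to $e$, (15) follows.

**Step 3: a weighted area.** Fix $u_0\ge1$, let $W=u_0+\log u_0$, and define
$$f(x)=2\log\frac1x-\frac1x\int_{u_0}^\infty g_{e^u}(x)\Big(1+\frac1u\Big)du .$$
The $\log v$ terms in (5) and (6) cancel. Hence $f$ extends continuously to $[0,B]$, with $f(0)=W-3$. Using $F_B(e^u)\ge1$ on $[u_0,U-1]$ together with (15),
$$2S-\sum_ix_if(x_i)=\int_{u_0}^\infty F_B(e^u)\Big(1+\frac1u\Big)du\ge U+\log U-W+e-1-o(1).$$
By (14),
$$A\ge e-4+(m-1)(W-3)+\sum_iy_if(y_i).$$

Now let $u_0\to\infty$. For each $y>0$, the value $f(y)$ increases to $2\log(1/y)$, and $f$ is bounded on $[0,B]$ when $u_0=1$. The last sum is therefore bounded below, and it converges monotonically to $2\sum_iy_i\log(1/y_i)$.

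Since $A<\infty$ and $W\to\infty$, Step 1 forces $m=1$. Thus $\sum_iy_i=B-1$, so each $y_i\le B-1$, and
$$\sum_iy_i\log(1/y_i)\ge-(B-1)\log(B-1).$$
This proves (13). $\blacksquare$
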